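# The Price of Avoiding Collateral Incisions in DeLP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argument Theory Change (ATC) revises a defeasible logic program by deleting a rule from each of several arguments. Other arguments that use those rules are lost as well. We determine the worst-case cost of avoiding these *collateral incisions*. The program may be rewritten freely, but exactly the selected arguments and their superarguments must disappear. The claims, subarguments and argumentation lines of all other arguments must be preserved.

For $k$ selected arguments of $d$ rules each, a blow-up of $O(d^k)$ suffices. We prove, with no complexity assumption, that for every $\varepsilon>0$ some programs of size $O(kd^3)$ require size $d^{(1-\varepsilon)k}$. These programs use generalized specificity and have lines of length $O(k/\varepsilon)$. For programs without strict rules and with polynomially long lines, we give a polynomial-time rewriting, and we show that neither restriction can be dropped. Both rewritings use auxiliary atoms and new strict rules, and inherit the preference between arguments from the original program.

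## 1 Introduction and Background

Defeasible Logic Programming (DeLP) (García and Simari 2004) builds arguments from the rules of a program and evaluates them in dialectical trees. Argument Theory Change (Rotstein et al. 2008) obtains warrant for a new argument by deactivating some of the arguments that oppose it.

In an abstract framework, deactivation just removes nodes. In a program, arguments share rules. Moguillansky et al. (2013), who brought ATC to DeLP, deactivate an argument by an *incision*, the deletion of one of its rules. They identify the resulting loss of other arguments as the main obstacle to their theory. Their principles of cautiousness and preservation, and their criteria for preserving trees and semantics, are all ways of limiting that loss.

This leaves a basic question open. Are collateral incisions a defect of rule deletion, which a better method of change would avoid at a reasonable cost? A better method might split rules, add exceptions, introduce constraints, or recompile the whole program. We allow all of these. We ask only that the result exhibit the intended arguments and dialectical trees, and we call such a program a *reification*.

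The answer is that the cost can be exponential. For $k$ arguments of $d$ rules each there are up to $d^k$ incisions, and running all of them side by side gives a reification (Theorem 1). Our main result is that this is essentially optimal: some revisions have no reification smaller than $d^{(1-\varepsilon)k}$ (Theorem 2). Nor does it help to save only part of the arguments. If the rewriting creates no new conflicts or conclusions, the fraction saved in the worst case is proportional to the size spent, up to a factor $d^{\varepsilon k+O(1)}$ (Theorem 3).

We also identify a tractable case. If the program has no strict rules and its lines have polynomial length, every deactivation described by a small circuit can be reified in polynomial time (Theorem 4). Strict rules alone, or long lines alone, restore the exponential cost (Theorems 2 and 5).

Section 2 motivates the problem, and Section 3 recalls DeLP and ATC. Section 4 defines reifications and constructs them. Section 5 proves the lower bound, and Section 6 treats the tractable case. Earlier work is discussed in Section 7, and Section 8 concludes.

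## 2 Motivation

Suppose that three legal provisions, taken together, support a case against a new law. The legislator wishes to withdraw that case and whatever rests on it, while leaving each provision available for its other uses.

**Example 1.** Write $\prec$ for defeasible rules and $\leftarrow$ for strict ones. Consider the fact $f$, the strict rule ${\sim}\alpha\leftarrow y_1,y_2,y_3$, and the rules $y_i\prec f$ for $i=1,2,3$. These three rules form an argument for ${\sim}\alpha$. Assume that it defeats the new argument $\{\alpha\prec f\}$. There are three obvious repairs.

1. Delete some $y_i\prec f$. This destroys the innocent argument for $y_i$ and every argument built on it.
2. Add the constraint ${\sim}f\leftarrow y_1,y_2,y_3$. The arguments for the $y_i$ survive, but they become jointly contradictory. A party who needs them in three different moves of an unrelated dispute can no longer make the third move.
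3. Delete the strict rule. In a larger program, sets of rules that were not minimal may become minimal, so new arguments may appear.

Each repair has a side effect. We shall see that, in general, no repair of polynomial size is free of side effects.

## 3 Overviews

### 3.1 Defeasible Logic Programming Overview

We follow García and Simari (2004). A program $\mathcal P=(\Pi,\Delta)$ is finite and ground. It consists of a non-contradictory set $\Pi$ of facts and strict rules and a set $\Delta$ of defeasible rules. Its size $|\mathcal P|$ is the number of literal occurrences, and $Lit(\mathcal P)$ is the set of literals over its atoms.

For $X\subseteq\Delta$, let $Cn(X)$ be the set of literals derivable from $\Pi\cup X$. We say that $X$ *derives* these literals, and that $X$ is *consistent* if no two of them are complementary.

**Definition 1 (Argument).** An **argument** $\langle B,h\rangle$ consists of a claim $h$ and a support $B\subseteq\Delta$ that is consistent and minimal among the sets deriving $h$. An argument $\langle C,h'\rangle$ is a **subargument** of $\langle B,h\rangle$ if $C\subseteq B$.

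We name an argument by its support when the claim is clear. Two literals *disagree* if adding them to $\Pi$ gives a contradiction. An argument *attacks* another at a subargument if its claim disagrees with the claim of that subargument.

A program comes with a *comparison criterion*, which is an asymmetric preference between arguments. An attacker is a *proper defeater* if it is preferred to the attacked subargument, and a *blocking defeater* if neither is preferred.

**Definition 2 (Line).** A **line** is a finite non-empty sequence of arguments, each defeating its predecessor, such that:

1. the supports in odd positions (*pro*) have a consistent union, and so do those in even positions (*con*);
2. no argument is a subargument of an earlier one;
3. a blocking defeater can be followed only by a proper defeater.

Thus our lines are the acceptable argumentation lines. Moguillansky et al. weaken condition 2 to forbid only repetitions, and all our proofs apply to both versions. The lines starting at an argument form its *dialectical tree*. A node is undefeated iff all its children are defeated, and the root is *warranted* iff it is undefeated.

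The standard criterion is *generalized specificity*. A set $H$ of derivable literals *activates* $\langle B,h\rangle$ if $h$ follows from $H$, $B$ and the strict rules, with the facts of $\Pi$ excluded. It does so *non-trivially* if $h$ does not follow without $B$. Then $B$ is preferred to $C$ if every non-trivial activator of $B$ activates $C$, and some non-trivial activator of $C$ does not activate $B$.

### 3.2 Argument Theory Change Overview

To revise by an argument $\mathcal A$, ATC first adds its rules to the program. From now on $\mathcal P$ denotes the expanded program. ATC then selects a set $\mathcal K=\{K_1,\dots,K_k\}$ of non-empty arguments to deactivate. An *incision* for $\mathcal K$ is a set obtained by choosing one rule from each $K_i$. It *spares* the arguments whose supports are disjoint from it.

A set of arguments is *closed* if it contains all subarguments of its members and all arguments with empty support.

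**Definition 3 (Exact Deactivation).** The **exact deactivation** of $\mathcal K$ is the closed set $\mathcal S_{\mathcal K}$ of arguments whose supports include no $K_i$.

An argument belongs to $\mathcal S_{\mathcal K}$ iff some incision spares it. Exact deactivation therefore removes precisely the arguments that every incision removes.

## 4 About Reifications

**Definition 4 (Representation and Reification).** Let $\mathcal S$ be a closed set of arguments of $\mathcal P$. A program $\mathcal P'=(\Pi',\Delta')$, with any comparison criterion, **represents** $\mathcal S$ if:

- **(R1)** there is a bijection $\langle B,h\rangle\mapsto\langle B',h\rangle$ from $\mathcal S$ onto the arguments of $\mathcal P'$ with claims in $Lit(\mathcal P)$;
- **(R2)** $C\subseteq B$ iff $C'\subseteq B'$.

It **reifies** $\mathcal S$ if, in addition:

- **(R3)** the lines of $\mathcal P'$ starting at an image are exactly the images of the lines of $\mathcal P$ that lie in $\mathcal S$.

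In a reification, the dialectical tree of each surviving argument is its old tree pruned at the deactivated arguments. No syntactic relation between $\mathcal P$ and $\mathcal P'$ is required.

**Definition 5 (Conservative Representation).** A representation is **conservative** if the following holds for every family of members of $\mathcal S$, possibly empty, whose supports have a consistent union $X$: the union of their images is consistent, and derives no literal of $Lit(\mathcal P)$ outside $Cn(X)$.

For instance, deleting defeasible rules gives a conservative representation of the arguments that are spared.

Both of our constructions first encode arguments in a Horn program, by which we always mean a propositional definite program, possibly recursive.

**Definition 6 (Decoder).** Let $\ell\in\mathbb N\cup\{\infty\}$. An **$\ell$-decoder** for $\mathcal S$ consists of:

- a set $\Theta$ of input atoms, called *tokens*;
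- a set $B^*\subseteq\Theta$ for each support $B$ in $\mathcal S$;
- a Horn program $H$ with output atoms $veto$ and $out_h$, for $h\in Lit(\mathcal P)$.

A set $S\subseteq\Theta$ is *vetoed* if $H\cup S$ derives $veto$. We require, for supports in $\mathcal S$:

- **(D1)** $C\subseteq B$ implies $C^*\subseteq B^*$.
- **(D2)** If $S$ is not vetoed, then $H\cup S$ derives $out_h$ iff $B^*\subseteq S$ for some $\langle B,h\rangle\in\mathcal S$.
- **(D3)** If $0\le j\le\ell+1$ and $B_1\cup\dots\cup B_j$ is consistent, then $\bigcup_i B_i^*$ is not vetoed, and $C^*\subseteq\bigcup_i B_i^*$ implies $C\subseteq\bigcup_i B_i$.

**Lemma 1.** *If $\mathcal S$ has an $\ell$-decoder and no line of $\mathcal P$ is longer than $\ell$, then $\mathcal S$ has a reification of size $O(|\mathcal P|+|H|+|\Theta|)$, whose criterion is inherited through the bijection. It is conservative if $\ell=\infty$.*

*Proof.* The auxiliary atoms must not produce new defeaters, so we build everything in triplicate.

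Take a new fact $\top$. For each token $t$ take three defeasible rules $t_1\prec\top$, $t_2\prec\top$ and $t_3\prec\top$. These form $\Delta'$. For $c=1,2,3$, the set $\Pi'$ contains a *module* over new atoms with superscript $c$, consisting of:

- a copy of $H$, together with the rules $t^c\leftarrow t_1,t_2,t_3$;
- a copy of $\Pi$ in which each literal $h$ is replaced by an atom $[h]^c$, together with the rules $[h]^c\leftarrow h$ for $h\in Lit(\mathcal P)$;
- the rule $\bot^c\leftarrow veto^c$, and the rules $\bot^c\leftarrow[a]^c,[{\sim}a]^c$ for the atoms $a$ of $\mathcal P$.

Finally, $\Pi'$ contains
$$h\leftarrow out_h^1,out_h^2,out_h^3\quad(h\in Lit(\mathcal P)),\qquad {\sim}\top\leftarrow\bot^1,\bot^2,\bot^3 .$$

For $Y\subseteq\Delta'$, let $S(Y)$ be the set of tokens all three of whose rules lie in $Y$. The literals of $Lit(\mathcal P)$ derived by $Y$ form the set
$$O(Y)=\{h: H\cup S(Y)\text{ derives }out_h\}.$$
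Moreover, $Y$ is inconsistent iff $S(Y)$ is vetoed or $\Pi\cup O(Y)$ is contradictory. Define $B'$ to consist of the three rules of every token in $B^*$.

*Consistency.* Take at most $\ell+1$ supports $B_i$ in $\mathcal S$, and put $X=\bigcup B_i$ and $Y=\bigcup B_i'$. If $X$ is consistent, then by (D2) and (D3) the set $S(Y)$ is not vetoed and $O(Y)\subseteq Cn(X)$. So $Y$ is consistent. This also shows that $\Pi'$ is non-contradictory, and gives conservativity when $\ell=\infty$.

Conversely, every rule of $B_i$ is used in $B_i$, by minimality, so its head is the claim of a subargument. By (D1)–(D3), that head lies in $O(B_i')\subseteq O(Y)$. Hence $\Pi\cup O(Y)$ derives all of $Cn(X)$, and $Y$ is inconsistent whenever $X$ is.

*Arguments.* Condition (R2) follows from (D1) and (D3). By (D2), an argument of $\mathcal P'$ for $h\in Lit(\mathcal P)$ includes some $B'$ with $\langle B,h\rangle\in\mathcal S$. That set already derives $h$, so the two are equal. Conversely, such a $B'$ is consistent and derives $h$, so it includes an argument $C'$ for $h$. Then $C\subseteq B$, and $C=B$ by minimality. This proves (R1).

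*Disagreement.* Add to $\Pi'$ two claims $u,v$ of arguments of $\mathcal P'$. Neither is ${\sim}\top$. No token receives all three of its atoms $t_1,t_2,t_3$, and some module has neither $u$ nor $v$ among its own atoms. In that module $H$ runs on the empty input, and so outputs only members of $Cn(\emptyset)$. It follows that $u$ and $v$ disagree iff
$$\Pi\cup\big(\{u,v\}\cap Lit(\mathcal P)\big)$$
is contradictory. A single claim never contradicts $\Pi$. So auxiliary claims disagree with no claim, and the other claims disagree exactly as in $\mathcal P$.

Transfer the criterion through the bijection. Defeats and their types then correspond, and hence so do lines of length at most $\ell+1$. If $\ell$ is finite, $\mathcal P$ has no line of length $\ell+1$. Since initial segments of lines are lines, (R3) follows. $\Box$

**Theorem 1.** *Let $\mathcal J$ be a non-empty set of incisions. The arguments spared by at least one member of $\mathcal J$ have a conservative reification of size $O(|\mathcal J|\cdot|\mathcal P|)$, with the inherited criterion. In particular, if $\mathcal K$ has $k$ members of at most $d$ rules each, then $\mathcal S_{\mathcal K}$ has one of size $O(d^k|\mathcal P|)$.*

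*Proof.* Take one token for each rule of $\Delta$, and let $B^*=B$. For each $T\in\mathcal J\cup\{\emptyset\}$, make a copy of $\Pi\cup(\Delta\setminus T)$ in which each literal $h$ becomes an atom $h_T$, and each defeasible rule has its token added to its body. Add $out_h\leftarrow h_T$ for every $T\in\mathcal J$. Derive $veto$ from any complementary pair in the copy for $T=\emptyset$.

The vetoed sets are exactly the inconsistent ones. A consistent set $S$ yields $out_h$ iff, for some $T\in\mathcal J$, the set $S\setminus T$ includes an argument for $h$. So this is an $\infty$-decoder, and Lemma 1 applies. $\Box$

## 5 The Price of Exact Deactivation

Derivation is monotone, which suggests using lower bounds for monotone computation. However, a reification can discard unwanted derivations by making them inconsistent, as in Example 1, and this is not monotone. The main step below (Lemma 5) shows that a few short lines force so many rules of the reification to be jointly consistent that this device is of no use.

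### 5.1 Horn Programs and Polynomials

Let $k\ge3$, and let $q\ge 8k^2\ln q$ be a prime. Identify $w\in\mathbb F_q^k$ with the polynomial $w(a)=\sum_{i=1}^k w_ia^{i-1}$. Its *graph* is the set of *points* $\Gamma_w=\{(a,w(a)):a\in\mathbb F_q\}$. Any $k$ distinct points lie on at most one graph. Put
$$R=(18k^2\log_2q)^k .$$

The next lemma is a version of the bound of Andreev (1985) and Alon and Boppana (1987). We prove it because we need it for recursive programs that may accept only some of the graphs.

**Lemma 2.** *Let $H$ be a Horn program with bodies of size at most two, over $M\le q^{2k}$ atoms that include the points and an atom $g$. Suppose that every set $G$ of points such that $H\cup G$ derives $g$ includes a graph. Then $H\cup\Gamma_w$ derives $g$ for at most $MR$ polynomials $w$.*

*Proof.* Choose $G$ at random by omitting each point independently with probability $1/(4k)$. The probability that $G$ includes a graph is at most $q^ke^{-q/(4k)}\le q^{-k}\le1/4$. Let $\mathcal N$ initially be the family of sets that include no graph, and let $s=\lceil8k\log_2q\rceil$.

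For an atom $z$ and a set $\tau$ of at most $2k$ points, a *counterexample* is a set $G\in\mathcal N$ such that $\tau\subseteq G$ and $H\cup G$ does not derive $z$. As long as some pair $(z,\tau)$ has a non-empty family of counterexamples of probability at most $2^{-s}$, remove that family from $\mathcal N$. There are at most $2Mq^{4k}$ pairs, and each is used at most once. The total probability removed is at most $2q^{6k}q^{-8k}\le1/4$. So the final $\mathcal N$ has probability at least $1/2$.

Say that $\tau$ *forces* $z$ if $|\tau|\le2k$ and $(z,\tau)$ has no counterexample left. Fix $z$, and let $\sigma$ be a set of fewer than $k$ points that does not force $z$. The sets $\tau\setminus\sigma$, for $\tau$ forcing $z$, are non-empty.

No $s$ of these sets are pairwise disjoint. Otherwise, every counterexample for $(z,\sigma)$ would miss a point in each of $s$ disjoint sets of size at most $2k$. This has probability at most $2^{-s}$, so those counterexamples would have been removed. The union of a maximal disjoint family is therefore a set $Z_\sigma$ of at most $2ks$ points that avoids $\sigma$ and meets every set forcing $z$.

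Now let $\tau$ be a minimal set forcing $z$, with $|\tau|\ge k$. Start from $\sigma=\emptyset$, and $k$ times add to $\sigma$ a point of $Z_\sigma\cap\tau$. This is possible because proper subsets of $\tau$ do not force $z$. Thus $\tau$ includes one of at most $(2ks)^k\le R$ sets of $k$ points that depend only on $z$.

Call $w$ *exceptional* if $\Gamma_w$ includes a minimal forcing set of size at least $k$ for some atom. We have shown that at most $MR$ polynomials are exceptional.

Suppose that $w$ is not exceptional. We show by induction that each atom derived from $H\cup\Gamma_w$ is forced by a subset of $\Gamma_w$ of size less than $k$. A fact is forced by $\emptyset$, and a point by its singleton. For a rule, the union of the sets forcing its body forces its head, and a minimal forcing subset of that union has size less than $k$.

Finally, no set $\tau$ of fewer than $k$ points forces $g$. Indeed, $\tau\subseteq G$ has probability at least $3/4$, so it holds for some $G\in\mathcal N$, and no member of $\mathcal N$ yields $g$. Hence only exceptional polynomials yield $g$. $\Box$

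We now transfer this bound to representations. In the programs below, certain atoms are called *items*. Each item $r$ heads exactly one rule, which is defeasible and by itself forms an argument for $r$. We identify an item with its rule. The points will be among the items.

**Lemma 3.** *Let $\mathcal P'$, of size $N$, represent a closed set $\mathcal S$. Let $g\in Lit(\mathcal P)$, and let $I_0$ be a set of items that are not points. Assume that:*

1. *for each item $r$ we are given a consistent set $U_r\subseteq\Delta'$ that does not derive $r$;*
2. *if $\langle C,g\rangle\in\mathcal S$ has all its items in $I_0\cup G$, for a set $G$ of points, then $G$ includes a graph.*

*Call $w$ **covered** if some $\langle C,g\rangle\in\mathcal S$ satisfies $C'\subseteq U_r$ for every item $r\notin I_0\cup\Gamma_w$. Then at most $4Nq^2R$ polynomials are covered.*

*Proof.* We may assume $1\le N\le q^k$. For a set $G$ of points, let
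$$Y(G)=\{t\in\Delta': t\in U_r\text{ for every item }r\notin I_0\cup G\}.$$
If $w$ is covered, then $Y(\Gamma_w)$ derives $g$.

Suppose that $Y(G)$ derives $g$. We claim that $G$ includes a graph. This is clear if $G$ contains all points. Otherwise $Y(G)$ lies in some $U_r$, so it is consistent. By (R1), it includes $C'$ for some $\langle C,g\rangle\in\mathcal S$. For each item $r\in C$, (R2) shows that $C'$ derives $r$. Hence $C'\not\subseteq U_r$, and so $r\in I_0\cup G$. The claim follows from assumption 2.

Regard $\mathcal P'$ as a Horn program, with its literals as atoms, and take new input atoms for the points. Delete each $t\in\Delta'$ that is missing from $U_r$ for some item $r\notin I_0$ that is not a point. To the body of each remaining $t\in\Delta'$, add the input atoms of the points $r$ with $t\notin U_r$. On input $G$, the resulting program derives $g$ iff $Y(G)$ does.

After splitting long bodies, this program has at most $N+q^2+N(1+q^2)\le4Nq^2\le q^{2k}$ atoms. Now apply Lemma 2. $\Box$

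### 5.2 A Hard Revision

Fix $0<\varepsilon<1$. Let $\kappa$ be large in terms of $\varepsilon$, let $k\ge\kappa$, and let $q\ge k^\kappa$ be a prime. Put
$$D=\lceil q^{\varepsilon/2}\rceil,\qquad d=qD,\qquad \ell=\lceil8k/\varepsilon\rceil .$$
For large $\kappa$ we have $q\ge8k^2\ln q$, $kD\le q$, $\ell\le q$ and $2k\ln q\le q^{\varepsilon/4}$. We also have $8q^2\le q^{\varepsilon k/8}$, $R\le q^{\varepsilon k/8}$ and $d^{1-\varepsilon}\le2q^{1-\varepsilon/2}\le q^{1-\varepsilon/4}$. These last three give
$$8q^2R\;d^{(1-\varepsilon)k}\le q^k. \tag{1}$$

Below, $i$ ranges over $\{1,\dots,k\}$, $x$ over $\{1,\dots,D\}$, and $a,b,c,z$ over $\mathbb F_q$.

The facts of $\mathcal P$ are $f',f_0,\dots,f_{2\ell}$ and the atoms $sum(a,0,0)$. The items are an atom $o$, the points $e(a,b)$, and the atoms $m(i,x,z)$ and $y(i,x,z)$. There are $n\le4q^2$ items, and each item $r$ has the rule $r\prec f_0,f'$.

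The new argument is $\mathcal A=\{\alpha\prec f_0\}$. Let $K_i$ be the set of the $d$ items $y(i,x,z)$ with first index $i$, and let $\mathcal K=\{K_1,\dots,K_k\}$. The first part of the program consists of the following strict rules, where a set in a body stands for all its members:
$$\begin{aligned}
{\sim}\alpha&\leftarrow K_i\\
cell(i,x,c)&\leftarrow m(i,x,z),\ \{y(i,x,z'):z'\ne c+z\}\\
coef(i,c)&\leftarrow cell(i,1,c),\dots,cell(i,D,c)\\
sum(a,i,b+ca^{i-1})&\leftarrow sum(a,i-1,b),\ coef(i,c)\\
hit(a)&\leftarrow sum(a,k,b),\ e(a,b)\\
g&\leftarrow o,\ \{hit(a):a\in\mathbb F_q\}\\
g&\leftarrow {\sim}\alpha,\ \{hit(a):a\in\mathbb F_q\}.
\end{aligned}$$
The idea is that each coefficient of a polynomial is recorded $D$ times, each time by omitting one item $y$. The items $m$ shift these records independently of one another.

The second part supplies the lines. It has the following rules, where $r$ ranges over the items:
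$$seen(r)\leftarrow r,\qquad seen(r)\prec f_0,\qquad all\leftarrow\{seen(r):r\text{ an item}\},\qquad {\sim}r\prec p_0,$$
$$p_j\prec f_j\quad(0\le j\le2\ell),\qquad {\sim}p_{j-1}\prec p_j,f_{j-1},all\quad(1\le j\le2\ell).$$
In total, $|\mathcal P|=O(kDq^3)=O(kd^3)$.

The only argument for ${\sim}r$ is $N_r=\{{\sim}r\prec p_0,\ p_0\prec f_0\}$. The arguments for ${\sim}p_{j-1}$ are the sets
$$E_j(X)=X\cup\{seen(r)\prec f_0:r\notin X\}\cup\{(p_j\prec f_j),\ ({\sim}p_{j-1}\prec p_j,f_{j-1},all)\},$$
one for each set $X$ of items.

For $w\in\mathbb F_q^k$ and $\mu=(\mu_{ix})\in\mathbb F_q^{k\times D}$, define
$$C(w,\mu)=\{o\}\cup\Gamma_w\cup\{m(i,x,\mu_{ix}):i,x\}\cup\{y(i,x,z):z\ne w_i+\mu_{ix}\}.$$
Let $I_\mu$ consist of $o$, all the items $y$, and the items $m(i,x,\mu_{ix})$.

**Lemma 4.** *Under generalized specificity, the following hold.*

1. *The defeaters of $\mathcal A$ are $K_1,\dots,K_k$. Arguments consisting of items have no defeaters. No line is longer than $2\ell+1$.*
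2. *If $X_1,\dots,X_\ell$ are sets of items, each omitting $r$ and including no $K_i$, then*
$$[\,N_r,\ E_1(\emptyset),\ E_2(X_1),\ E_3(\emptyset),\ E_4(X_2),\ \dots,\ E_{2\ell}(X_\ell)\,]$$
*is a line in $\mathcal S_{\mathcal K}$.*
3. *Each $C(w,\mu)$ is an argument for $g$ in $\mathcal S_{\mathcal K}$.*
4. *If $\langle C,g\rangle\in\mathcal S_{\mathcal K}$ has all its items in $I_\mu\cup G$, for a set $G$ of points, then $G$ includes a graph.*

*Proof.* 1. The negative claims are ${\sim}\alpha$, ${\sim}r$ and ${\sim}p_j$. Their complements head no strict rule. The only strict rules with a negative head need $d\ge2$ items. Hence two claims disagree only if they are complementary.

Every non-trivial activator of $K_i$ or of $\{r\}$ contains $f_0$, and so activates $\mathcal A$ and $N_r$. The set $\{f_0\}$ non-trivially activates $\mathcal A$ and $N_r$, but activates neither $K_i$ nor $\{r\}$. So $K_i$ is preferred to $\mathcal A$, and $\{r\}$ to $N_r$.

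Likewise, every non-trivial activator of $E_j(X)$ contains $f_{j-1}$, while $\{f_{j-1}\}$ does not activate it. So $E_j(X)$ is preferred to $\{p_{j-1}\prec f_{j-1}\}$.

Thus all defeats are proper, and they are as follows: $K_i$ defeats $\mathcal A$, $\{r\}$ defeats $N_r$, and $E_j(X)$ defeats the arguments containing $p_{j-1}\prec f_{j-1}$. Part 1 follows.

2. Each member defeats its predecessor and contains a rule that no earlier member contains. The pro side derives $p_j$ only for even $j$ and ${\sim}p_j$ only for odd $j$. It derives neither $r$ nor $\alpha$, and the only item it negates is $r$. So it is consistent. The con side has the opposite parities and negates no item, so it is consistent too.

3. The set $C(w,\mu)$ is consistent and includes no $K_i$. It derives $cell(i,x,c)$ and $coef(i,c)$ exactly for $c=w_i$, and $sum(a,k,b)$ exactly for $b=w(a)$. Hence it derives $g$. Removing an item $m$ or $y$ destroys a coefficient, and removing a point destroys some $hit(a)$. Removing $o$ blocks the only applicable rule for $g$. So the set is minimal.

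4. For each $i$, some $y(i,x,z)$ is missing from $C$. Then $C$ can derive $cell(i,x,c)$, and hence $coef(i,c)$, only for $c=z-\mu_{ix}$. Call this value $w_i$. Now $C$ can derive $sum(a,k,b)$ only for $b=w(a)$. Since $C$ derives every $hit(a)$, we get $\Gamma_w\subseteq G$. $\Box$

**Remark 1.** By part 1, any deactivation that warrants $\mathcal A$ must remove all the $K_i$. So $\mathcal S_{\mathcal K}$ is the largest closed set in which $\mathcal A$ is warranted. Also, an argument for $g$ that includes some $K_i$ cannot contain $o$, by minimality. It reaches $g$ only through ${\sim}\alpha$, and so really does depend on a deactivated argument.

### 5.3 The Lower Bound

**Lemma 5.** *Let $\mathcal P'$ reify $\mathcal S_{\mathcal K}$, with size $N\le q^k$. Then there are consistent sets $U_r\subseteq\Delta'$, one for each item $r$, such that:*

1. *$U_r$ does not derive $r$;*
2. *for at least half of the pairs $\omega=(w,\mu)$, we have $C(\omega)'\subseteq U_r$ for every item $r\notin C(\omega)$.*

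*Proof.* For $t\in\Delta'$ and an item $r$, let
$$T_{t,r}=\{\omega: t\in C(\omega)'\text{ and }r\notin C(\omega)\}.$$
Call this set *heavy* if its density among all pairs is at least $\rho=1/(2Nn)$. Call $\omega$ *typical* if every $T_{t,r}$ containing it is heavy. There are at most $Nn$ sets, so at least half of the pairs are typical.

For each $x$, put $u_x(\omega)=(w_i+\mu_{ix})_{i\le k}$. The map $\omega\mapsto(w,u_1,\dots,u_D)$ is a bijection onto $(\mathbb F_q^k)^{D+1}$. For $v\in\mathbb F_q^k$, let $X_{x,v}$ contain all items except $y(1,x,v_1),\dots,y(k,x,v_k)$. This set includes no $K_i$, and
$$C(\omega)\subseteq X_{x,v}\iff u_x(\omega)=v .$$
Say that $(x,v)$ *hits* a set $T$ if $u_x(\omega)=v$ for some $\omega\in T$.

Let $T$ be heavy, and let $\delta_x$ be the density of $u_x(T)$ in $\mathbb F_q^k$. Since $T$ lies in the product of its projections, $\prod_x\delta_x\ge\rho$. By the inequality of arithmetic and geometric means, a uniformly random $(x,v)$ hits $T$ with probability
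$$\frac1D\sum_x\delta_x\ \ge\ \rho^{1/D}\ \ge\ 1-\frac{\ln(2Nn)}{D}.$$

We have $2Nn\le8q^{k+2}\le q^{2k}$, so the probability of a miss is at most $2k\ln q/D\le q^{-\varepsilon/4}$. Hence $\ell$ independent choices all miss $T$ with probability at most $q^{-2k}\le1/(2Nn)$. By the union bound, there are $(x_1,v^1),\dots,(x_\ell,v^\ell)$ that together hit every heavy set. Define
$$U_r=\bigcup_{j=1}^{\ell}E_{2j}\big(X_{x_j,v^j}\setminus\{r\}\big)' .$$

By Lemma 4(2) and (R3), these $\ell$ images and $N_r'$ are the pro arguments of a line of $\mathcal P'$. So $U_r\cup N_r'$ is consistent. Since $N_r'$ derives ${\sim}r$, the set $U_r$ does not derive $r$.

Now let $\omega$ be typical, let $r\notin C(\omega)$, and let $t\in C(\omega)'$. Then $T_{t,r}$ is heavy, so some $(x_j,v^j)$ hits it. That is, there is $\tilde\omega$ with
$$t\in C(\tilde\omega)'\quad\text{and}\quad C(\tilde\omega)\subseteq X_{x_j,v^j}\setminus\{r\}.$$
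So $C(\tilde\omega)$ is a subargument of $E_{2j}(X_{x_j,v^j}\setminus\{r\})$, and (R2) gives $t\in U_r$. $\Box$

**Theorem 2.** *For every $0<\varepsilon<1$ there is $\kappa$ with the following property. For all $k\ge\kappa$ and all primes $q\ge k^\kappa$, there are a number $d\in[q,q^2]$, a program $\mathcal P$ of size $O(kd^3)$ and an argument $\mathcal A$ such that, with generalized specificity as the criterion of $\mathcal P$:*

1. *no line of $\mathcal P$ is longer than $20k/\varepsilon$;*
2. *the set $\mathcal K$ of defeaters of $\mathcal A$ consists of $k$ pairwise disjoint arguments of $d$ rules each, none of which has a defeater;*
3. *every reification of $\mathcal S_{\mathcal K}$, under any comparison criterion, has size at least $d^{(1-\varepsilon)k}$.*

*Proof.* Take the program of Section 5.2. Parts 1 and 2 follow from Lemma 4(1).

Let a reification have size $N$. If $N>q^k$, part 3 follows from (1). Otherwise apply Lemma 5. By averaging, there is $\mu$ such that the inclusions of Lemma 5(2) hold at $(w,\mu)$ for at least $q^k/2$ polynomials $w$.

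Apply Lemma 3 with $I_0=I_\mu$. Its second assumption is Lemma 4(4). Since $C(w,\mu)\subseteq I_\mu\cup\Gamma_w$, all these polynomials are covered. Thus $q^k/2\le4Nq^2R$, and (1) gives $N\ge d^{(1-\varepsilon)k}$. $\Box$

**Corollary 1.** *For some $\delta>0$ there are arbitrarily large programs $\mathcal P$, each with an argument $\mathcal A$, such that every reification of the exact deactivation of the defeaters of $\mathcal A$ has size at least $2^{|\mathcal P|^\delta}$.*

*Proof.* Take $\varepsilon=1/2$ and $q\le2k^\kappa$. Then $|\mathcal P|$ is polynomial in $k$, and $d^{k/2}\ge2^k$. $\Box$

### 5.4 Trading Size for Arguments

One may accept some collateral loss in return for a smaller program. The next theorem gives the rate of exchange for conservative rewritings.

**Theorem 3.**

1. *Let $\mathcal K$ have $k$ members of at most $d$ rules each, let $\mathcal W\subseteq\mathcal S_{\mathcal K}$, and let $1\le j\le d^k$. Some closed subset of $\mathcal S_{\mathcal K}$ contains at least a fraction $j/(2d^k)$ of $\mathcal W$ and has a conservative reification of size $O(j|\mathcal P|)$.*
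2. *The program of Theorem 2 has a non-empty set $\mathcal W\subseteq\mathcal S_{\mathcal K}$ of warranted arguments, each consistent with $\mathcal A$, with the following property. A closed subset of $\mathcal S_{\mathcal K}$ that has a conservative representation of size $N$ contains at most a fraction $N/d^{(1-\varepsilon)k}$ of $\mathcal W$.*

*Proof.* 1. A random incision spares a given member of $\mathcal S_{\mathcal K}$ with probability at least $d^{-k}$. So at least one of $j$ independent incisions spares it with probability at least $1-(1-d^{-k})^j\ge j/(2d^k)$. Fix $j$ incisions that spare at least the expected number of members of $\mathcal W$, and apply Theorem 1.

2. Let $\mathcal W$ consist of the arguments $C(w,\mu)$, which are pairwise distinct. They have no defeaters and do not derive ${\sim}\alpha$. Let $U_r$ be the union of the images of the retained members of $\mathcal W$ that omit $r$. In $\mathcal P$, a set of items omitting $r$ is consistent and does not derive $r$. By conservativity, the same holds for $U_r$.

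For each $\mu$, Lemma 3 with $I_0=I_\mu$ shows that at most $4Nq^2R$ of the $q^k$ arguments $C(w,\mu)$ are retained. Now apply (1). $\Box$

## 6 Towards an Implementation of Exact Deactivation

Lemma 5 used arguments that have exponentially many subarguments. We now show that when there is at most one subargument for each literal, and lines are short, collateral incisions can be avoided efficiently.

**Definition 7 (Unambiguous Program).** A program is **unambiguous** if no argument has two distinct subarguments with the same claim.

Every program without strict rules is unambiguous. By minimality, an argument contains at most one rule with a given head, and none whose head is a fact. Its subargument for a literal is therefore determined by backward chaining.

### 6.1 A Polynomial Construction

**Theorem 4.** *Let $\mathcal P$ be unambiguous, with no line longer than $\ell$. Let $\mathcal S$ be a closed set, given by a Boolean circuit of size $s$ that decides which arguments belong to it. Then a reification of $\mathcal S$, with the inherited criterion, can be computed in time polynomial in $|\mathcal P|$, $s$ and $\ell$.*

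*Proof.* By Lemma 1 it suffices to construct an $\ell$-decoder. Let $n=|\Delta|\ge1$ and $L=(\ell+1)|Lit(\mathcal P)|$. Choose a prime $p$ with $2n^2L^2<p\le4n^2L^2$.

*Encoding.* The tokens are the triples $(i,x,v)$ with $1\le i\le n$ and $x,v\in\mathbb F_p$. For a string $w\in\{0,1\}^i$, put
$$w(x)=\sum_{j\le i}w_jx^{j-1},\qquad row(w)=\{(i,x,w(x)):x\in\mathbb F_p\}.$$
Distinct strings of equal length agree at fewer than $n$ values of $x$.

Identify subsets of $\Delta$ with strings of length $n$. Let $code(w)$ be the union of the rows of the non-empty prefixes of $w$. Let $B^*$ be the union of $code(C)$ over the non-empty supports $C$ of subarguments of $B$. Then (D1) holds.

By unambiguity, $B^*$ is a union of at most $|Lit(\mathcal P)|$ codes. It is computable in polynomial time, since the subargument for $h\in Cn(B)$ is $\{r\in B:h\notin Cn(B\setminus\{r\})\}$.

Veto $S$ if, for some $(i,x)$, it contains more than $L$ tokens $(i,x,v)$. A Horn program of polynomial size can do this counting.

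A union of at most $\ell+1$ sets $B_j^*$ consists of at most $L$ codes, so it is not vetoed. Suppose it includes $C^*$, where $C\ne\emptyset$. Then it includes $row(C)$. Since $nL<p$, the string $C$ must be one of those encoded, so $C\subseteq B_j$ for some $j$. This proves (D3).

*Tests.* Represent a string $w$ by *rails* $(j,b)$, where the rail $(j,b)$ is on iff $w_j=b$. Suppose that a predicate $\varphi(w)$ and a set $Q(w)$ of tokens are computed by circuits of polynomial size. Consider the condition
$$\varphi(w)\wedge\bigwedge_t\big(t\notin Q(w)\ \vee\ t\in S\big).$$
By De Morgan's laws it has a monotone circuit of polynomial size in the rails and the tokens, and hence a Horn program. We call this program the *test* for "$\varphi(w)$ and $Q(w)\subseteq S$". It is correct when exactly the rails of one string are on. Switching on further rails cannot turn success into failure.

*Decoding.* For $x,v\in\mathbb F_p$ and $0\le i\le n$, create a *slot* $(x,i,v)$ with rails for a string of length $i$. At level $0$, the live slots are those with $v=0$. For $i\ge1$, use the following rules.

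- If $(x,i-1,v)$ is live and $b\in\{0,1\}$, copy its rails to $(x,i,v+bx^{i-1})$, and switch on the rail $(i,b)$ there.
- A slot $(x,i,v)$ is live if one of its rails for position $i$ is on and its rails pass the test for "$row(w)\subseteq S$".

Derive $out_h$ if, **for every** $x$, some live slot $(x,n,v)$ passes the test for "$\langle w,h\rangle$ is an argument in $\mathcal S$ and $w^*\subseteq S$". For $h\in Cn(\emptyset)$, make $out_h$ a fact. All of this is a Horn program of polynomial size. It remains to prove (D2) for $h\notin Cn(\emptyset)$.

Suppose that $\langle B,h\rangle\in\mathcal S$ and $B^*\subseteq S$. Then $code(B)\subseteq S$. Fix any $x$. By induction on $i$, if $w$ is the prefix of $B$ of length $i$, then the slot $(x,i,w(x))$ has at least the rails of $w$ on, and is live. So the final test succeeds for every $x$, and $out_h$ is derived.

Conversely, suppose that $S$ is not vetoed. Let $\Lambda_i$ be the set of strings of length $i$ all of whose non-empty prefixes have their rows in $S$. Then $|\Lambda_i|\le L$. Otherwise, since $n\binom{L+1}2<p$, some $L+1$ of these strings would take pairwise distinct values at some $x$, and $S$ would be vetoed.

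Since $n^2\binom{2L}2<p$, there is a single $x$ such that, for every $i$, the map $w\mapsto w(x)$ is injective on $\Lambda_{i-1}\times\{0,1\}$. For this $x$, no slot receives rails from two strings. By induction on $i$, the live slots at level $i$ are exactly the slots $(x,i,w(x))$ with $w\in\Lambda_i$, and each has exactly the rails of $w$ on.

The final tests are therefore correct at this $x$. If $out_h$ is derived, one of them succeeds, so some $\langle B,h\rangle\in\mathcal S$ has $B^*\subseteq S$. $\Box$

Under the *weakest-link* criterion, rules carry numerical weights, the strength of an argument is its least weight, and the stronger argument is preferred.

**Corollary 2.** *For programs without strict rules under the weakest-link criterion, the exact deactivation of any given list of non-empty arguments can be reified in polynomial time, with the inherited criterion.*

*Proof.* A subargument is at least as strong as the whole argument. So strength never decreases along a line, and it increases at each proper defeat. Of any two consecutive defeats, one is proper. Lines therefore have length at most $2|\Delta|+1$, and Theorem 4 applies. $\Box$

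### 6.2 Both Restrictions Are Needed

Theorem 2 shows that short lines are not enough. Nor is the absence of strict rules.

**Theorem 5.** *For all large $k$ there are a program without strict rules, a comparison criterion and a list $\mathcal K$ of arguments such that the program and the list have size polynomial in $k$, and every reification of $\mathcal S_{\mathcal K}$ has size at least $2^k$.*

*Proof.* Take a prime $q\in[k^3,2k^3]$. The items are $m(i,c)$, $t(a,0,0)$ and $t(a,i,b)$, for $1\le i\le k$ and $a,b,c\in\mathbb F_q$. The item $t(a,k,b)$ is the point $(a,b)$. There is one fact $f$, and the rules are
$$r\prec f,\qquad coef(i)\prec m(i,c),\qquad sum(a,0)\prec t(a,0,0),\qquad sum(a,i)\prec t(a,i,b),$$
$$check(a,i)\prec sum(a,i-1),\ coef(i),\ sum(a,i),\qquad g\prec\{check(a,i):a,i\},$$
$$y\prec f,\qquad y\prec g,\qquad {\sim}y\prec g,\qquad {\sim}r\prec y,$$
where $r$ ranges over the items.

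An argument contains one rule for each literal it derives, other than $f$. So an argument for $check(a,i)$ chooses values $b,c,b'$ for the three body literals. Let $\mathcal K$ list those arguments for which $b'\ne b+ca^{i-1}$. The surviving arguments for $g$ are then in bijection with the polynomials $w$. Write $C(w)$ for the argument corresponding to $w$. Its points form $\Gamma_w$.

Put $Y_w=C(w)\cup\{y\prec g\}$ and $Z_w=C(w)\cup\{{\sim}y\prec g\}$. Enumerate the polynomials as $w^1,w^2,\dots$, and let preference increase along
$$\{y\prec f\},\ Z_{w^1},\ Y_{w^1},\ Z_{w^2},\ Y_{w^2},\ \dots$$

Fix an item $r$. Start with the argument $\{{\sim}r\prec y,\ y\prec f\}$, and continue with $Z_w,Y_w$ for all $w$ such that $r\notin C(w)$, in the above order. Every step is a proper defeat, no member is included in another, and both sides are consistent. So this is a line in $\mathcal S_{\mathcal K}$.

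Consider a reification of size $N$. By (R2) and (R3), the set $U_r=\bigcup\{C(w)':r\notin C(w)\}$ is consistent and does not derive $r$. Apply Lemma 3, with $I_0$ the set of all items that are not points. Every polynomial is covered, so $q^k\le4Nq^2R$. For large $k$ this gives $N\ge2^k$. $\Box$

## 7 Related Work

Moguillansky et al. (2013) are the source of the problem. Their operator only deletes rules after the expansion, and it controls collateral incisions so that they do not endanger the warrant of the new argument. They observe that their strict preservation principle, which excludes such incisions, cannot always be satisfied. Theorem 2 shows that the obstacle persists under every rewriting of polynomial size, and Theorem 4 identifies a class in which rewriting removes it.

Cayrol et al. (2010) study change directly on argument graphs. Wallner (2020), Prakken (2023), and Rapberger and Ulbricht (2023) show in different ways that results on abstract change need not carry over to structured arguments. Their concern is which changes the underlying structure permits, and how hard the associated decision problems are. Here the abstract change can always be realized, and the question is the size of the realization. We know of no earlier superpolynomial lower bound on that size.

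Keeping all minimal repairs of a knowledge base goes back to Fagin et al. (1983). Cadoli et al. (1999) ask when a revised propositional base has a small representation, and theirs is the closest earlier form of our question. When new atoms are allowed, their negative results rest on complexity assumptions. Ours allow new atoms and need no assumption. In return they require the arguments and lines to be preserved, and not just the consequences.

The polynomial problem of Section 5.1 is due to Andreev (1985), and its monotone lower bound was sharpened by Alon and Boppana (1987). Lemma 2 adapts their result. It uses the approximation method of Razborov (1985), with a probabilistic closure in the style of Rossman (2014). The relation of that method to circuits with cycles was studied by Nakayama and Maruoka (1995), and Afrati et al. (1995) applied monotone lower bounds to Datalog. Our contribution is the passage from DeLP programs, which can use inconsistency as a filter, to monotone computation (Lemmas 3–5).

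The decoder of Theorem 4 takes a conjunction over a family of hash functions, one of which is injective on the relevant set. Marx (2013) used this device in monotone circuits to prove inapproximability results.

## 8 Conclusions

Avoiding collateral incisions can require an exponentially larger program. When $k$ arguments of $d$ rules are deactivated, keeping all $d^k$ incisions side by side is essentially optimal in the worst case. For conservative rewritings, a smaller program saves a correspondingly smaller share of the arguments. This supports the decision, made in ATC, to manage collateral incisions instead of trying to eliminate them. For unambiguous programs with polynomially long lines, however, they can be eliminated in polynomial time.

These results have three limits. The lower bounds concern arguments and dialectical trees, and do not apply to a method that preserves only the warranted literals. They rely on DeLP's view of an argument as a set of rules. Finally, the reifications we construct are compiled programs: they do not satisfy ATC's inclusion postulate, and they inherit their preferences instead of recomputing them.

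For fixed $k$, Theorem 2 gives size $|\mathcal P|^{\Omega(k)}$ with lines of length $O(k)$. It remains open whether some constant line length already forces superpolynomial size.

## References

Afrati, F., Cosmadakis, S., and Yannakakis, M. 1995. On Datalog vs. polynomial time. *Journal of Computer and System Sciences 51*.

Alon, N. and Boppana, R. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica 7*.

Andreev, A. E. 1985. On a method for obtaining lower bounds for the complexity of individual monotone functions. *Soviet Mathematics Doklady 31*.

Cadoli, M., Donini, F. M., Liberatore, P., and Schaerf, M. 1999. The size of a revised knowledge base. *Artificial Intelligence 115*.

Cayrol, C., Dupin de Saint-Cyr, F., and Lagasquie-Schiex, M.-C. 2010. Change in abstract argumentation frameworks: Adding an argument. *Journal of Artificial Intelligence Research 38*.

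Fagin, R., Ullman, J. D., and Vardi, M. Y. 1983. On the semantics of updates in databases. In *Proc. PODS*.

García, A. J. and Simari, G. R. 2004. Defeasible logic programming: An argumentative approach. *Theory and Practice of Logic Programming 4*.

Marx, D. 2013. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences 79*.

Moguillansky, M. O., Rotstein, N. D., Falappa, M. A., García, A. J., and Simari, G. R. 2013. Dynamics of knowledge in DeLP through Argument Theory Change. *Theory and Practice of Logic Programming 13*. arXiv:1111.6883.

Nakayama, K. and Maruoka, A. 1995. Loop circuits and their relation to Razborov's approximation model. *Information and Computation 119*.

Prakken, H. 2023. Relating abstract and structured accounts of argumentation dynamics: The case of expansions. In *Proc. KR*.

Rapberger, A. and Ulbricht, M. 2023. On dynamics in structured argumentation formalisms. *Journal of Artificial Intelligence Research 77*.

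Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Mathematics Doklady 31*.

Rossman, B. 2014. The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing 43*.

Rotstein, N. D., Moguillansky, M. O., Falappa, M. A., García, A. J., and Simari, G. R. 2008. Argument Theory Change: Revision upon warrant. In *Proc. COMMA*.

Wallner, J. P. 2020. Structural constraints for dynamic operators in abstract argumentation. *Argument & Computation 11*.
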